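# On LP-Type Problems with Unbounded Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an LP-type problem a set of constraints may have the value $-\infty$, and such sets are exempt from the locality axiom. In linear programming a bounding box removes this exception. We show that the box has no abstract counterpart: there are nondegenerate LP-type problems of dimension 3 with $n$ constraints for which every refinement without $-\infty$ has dimension $\Omega(\log\log n)$. Nondegenerate problems of dimension at most 2 need no increase, and for nondegenerate problems of any fixed dimension $O(\log n)$ suffices. We also show that a nondegenerate problem of dimension $d$ has at most $\binom{k+d-1}{d-1}$ bases of level $k$ with value above $-\infty$. This bound is attained, and it answers a question of Matoušek.

## 1. Introduction

**Bounding Boxes.** A linear program may have an optimum although some of its subprograms have none. For a generic objective function the remedy is simple: restrict the variables to a very large box. Every feasible subprogram then has an optimum, the formerly unbounded ones get the smallest values, and the number of variables is unchanged. We consider the abstract version of this step:

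> Can the value $-\infty$ be eliminated from every nondegenerate LP-type problem of dimension $d$, so that the new dimension is bounded in terms of $d$ alone?

**LP-Type Problems.** This framework is due to Sharir and Welzl [14]; definitions are in Section 2.1. In his work on optimization with few violated constraints, Matoušek [10] proved that a nondegenerate problem of dimension $d$ has $O((k+1)^{d-1})$ bases of level $k$, that is, bases violated by exactly $k$ constraints. His proof requires that no set has the value $-\infty$, and he asked whether this requirement can be dropped.

The natural approach is to pass to a *refinement* without $-\infty$, a problem on the same constraints that keeps all strict inequalities between values. For degenerate problems this is easily seen to be expensive (Example 2.3). Our main result is that it fails even for nondegenerate problems of dimension 3.

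**Theorem 1.1.** *For every $D\ge2$ there is a nondegenerate LP-type problem of dimension 3, with at most $4^{3^{D-1}}$ constraints, such that every refinement without $-\infty$, degenerate or not, has dimension at least $D$. Hence for every $n\ge64$ there is such a problem with $n$ constraints that requires dimension greater than $\log_3\log_4n$.*

Dimension 3 is the smallest in which any increase occurs, and in fixed dimension the growth is at most logarithmic.

**Theorem 1.2.** *A nondegenerate LP-type problem of dimension $d\ge1$ with $n\ge2$ constraints has a nondegenerate refinement without $-\infty$ whose dimension is*

(i) *equal to $d$, if $d\le2$;*

(ii) *at most $d(d+1)\ln n$ in general.*

Although $-\infty$ cannot be eliminated in bounded dimension, Matoušek's question has a positive answer.

**Theorem 1.3.** *A nondegenerate LP-type problem of dimension $d\ge1$, possibly with values $-\infty$, has at most $\binom{k+d-1}{d-1}$ bases of level $k$ with value greater than $-\infty$. The bound is attained for all $d\ge1$ and $k\ge0$.*

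The only basis that can have the value $-\infty$ is the empty set, so the total is larger by at most one.

**Paper Overview and Further Results.** Section 2 translates nondegenerate problems into sequences of collapses and proves Theorems 1.2 and 1.3. Section 3 proves Theorem 1.1 by repeatedly substituting a simplicial complex into a projective plane.

The construction also bears on Simon's conjecture [15], which asserts that every partial shelling of a skeleton of a simplex can be completed.

**Corollary 1.4.** *For every $D\ge3$ there are an $n$-element set $H$ and a complex $\Delta$ on $H$, with all facets of size $n-3$, such that the following holds for each $c=3,\dots,D$. The $(n-c)$-element faces of $\Delta$ generate a shellable complex. They are not all the $(n-c)$-subsets of $H$, yet no shelling of them can be continued by any other $(n-c)$-subset.*

We summarize related work. Matoušek and Škovroň [12] and Matoušek [11] showed that removing *degeneracy* can multiply the dimension by a constant factor. Their examples have no value $-\infty$, while ours have no degeneracy. The description of a nondegenerate problem by intervals of sets appears in [12], and $d$-collapses were introduced by Wegner [18].

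Our obstruction, the absence of small free faces, was used by Matoušek and Tancer [13] to separate collapsibility from the Leray number by a constant factor. The closest result to ours is that of Tancer [17]. He showed that badly chosen $d$-collapses of a $d$-collapsible complex can get stuck for $d\ge3$, but not for $d\le2$; the latter fact also yields Theorem 1.2(i). We need collapses that start from a full simplex, use faces of size at most 3, and end in a complex whose free faces are all arbitrarily large.

The link between such collapses and Simon's conjecture is known, and the conjecture holds for facets of size $n-2$; see Bigdeli *et al.* [2] and Dochtermann [6]. Benedetti and Bolognini [1] refuted a strengthening of it. A counterexample to the conjecture itself has, to our recollection, been announced by Bolognini and Sentinelli [3], and we claim no priority for its failure. That failure corresponds to an increase of the dimension by at least one, whereas Theorem 1.1 gives an unbounded increase from dimension 3.

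For linear programming, the bound of Theorem 1.3 is due to Clarkson [4]; for abstract problems without $-\infty$, see [10] and [7]. Our proof recognizes the levels as the sizes of the restriction sets of a shelling. The remaining linear algebra is an elementary form of the upper bound argument of Stanley [16] and Kind and Kleinschmidt [9].

## 2. LP-Type Problems and Collapses

### 2.1. Definitions

We use the terminology of [10], and write $G+h$ and $G-h$ for adding and deleting one element. An *LP-type problem* $(H,w)$ consists of a finite set $H$ and a map $w$ from $2^H$ to a linearly ordered set with a smallest element $-\infty$. For all $F\subseteq G\subseteq H$ it must satisfy:

- *Monotonicity:* $w(F)\le w(G)$.
- *Locality:* if $w(F)=w(G)>-\infty$ and $w(G+h)>w(G)$, then $w(F+h)>w(F)$.

Let $V(G)=\{h:w(G+h)>w(G)\}$ be the set of constraints *violating* $G$. A *basis* is a set whose proper subsets all have smaller values, and its *level* is the number of constraints violating it. Every set $G$ contains a basis of the same value, called a basis *for* $G$. The *dimension* is the largest size of a basis. The problem is *nondegenerate* if distinct bases have distinct values.

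An LP-type problem $(H,\bar w)$ *refines* $(H,w)$ if $w(F)<w(G)$ always implies $\bar w(F)<\bar w(G)$.

We call $G$ *bounded* if $w(G)>-\infty$, and write $U$ for the family of unbounded sets. Adding nonviolating constraints one at a time and using locality gives

$$w(H\setminus V(B))=w(B)\quad\text{for every bounded }B.\tag{1}$$

By adding *dummy constraints* we mean enlarging the ground set and giving $G$ the value $w(G\cap H)$. This changes neither the bases nor their levels.

### 2.2. Collapses

A *complex* is a finite family of sets, its *faces*, closed under taking subsets. The family with no members is the *void* complex. By monotonicity, $U$ is a complex. Maximal faces are *facets*.

A face is *free* if it lies in exactly one facet, possibly itself. In particular, a face is not free if it lies in two faces whose union is not a face. For a nonvoid complex $K$, let $\varphi(K)$ be the smallest size of a free face.

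Let $B$ be free, with facet $C$. Deleting all faces containing $B$ means deleting the interval $[B,C]=\{G:B\subseteq G\subseteq C\}$. This operation is a *$d$-collapse* if $|B|\le d$. We write $K\searrow_dL$ if a sequence of $d$-collapses leads from $K$ to $L$.

**Lemma 2.1.**

(i) *Let $(H,w)$ be nondegenerate of dimension at most $d$. For a bounded basis $B$, the sets of value $w(B)$ form the interval $[B,H\setminus V(B)]$. Deleting these intervals in order of decreasing value gives $2^H\searrow_dU$.*

(ii) *Let $2^H\searrow_dK$. Give the value $-i$ to the sets deleted in the $i$th step, and $-\infty$ to the faces of $K$. This defines a nondegenerate LP-type problem of dimension at most $d$.*

*Proof.* (i) If $w(G)=w(B)$, then $B\subseteq G$ by nondegeneracy, and $G\cap V(B)=\emptyset$ by monotonicity. The converse follows from (1). Once all sets of larger value are deleted, the remaining supersets of $B$ are exactly the sets of value $w(B)$, so $B$ is free.

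(ii) Monotonicity holds because a complex remains after each step. Let $[B_i,C_i]$ be the $i$th interval and let $G$ belong to it. If $h\in C_i$, then $G+h$ lies in the same interval. Otherwise $G+h$ was deleted earlier, since $B_i$ is free at step $i$. Thus $V(G)=H\setminus C_i$ throughout the interval, which gives locality. The bases are the $B_i$ and $\emptyset$, and distinct ones have distinct values. □

**Lemma 2.2.** *If $U$ is nonvoid, every refinement of $(H,w)$ without $-\infty$ has dimension at least $\varphi(U)$.*

*Proof.* Let $\bar w$ be such a refinement. Choose $G\in U$ maximizing $\bar w$, and let $B\in U$ be a basis for $G$ with respect to $\bar w$. Put $C=\{h:B+h\in U\}$.

By maximality, no element of $C$ violates $B$ with respect to $\bar w$. Applying (1) to $\bar w$, we get $\bar w(C)=\bar w(B)$. Every set outside $U$ has a larger $\bar w$-value than $B$, so $C\in U$. Every face of $U$ containing $B$ lies in $C$, and therefore $B$ is free. □

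**Example 2.3.** Split $2m$ constraints into $m$ pairs. Give a set the value 0 if it contains a pair, and $-\infty$ otherwise. This problem has dimension 2 and $\varphi(U)=m$. Here $U$ has $2^m$ facets. Such examples depend on degeneracy: we see below that, for a nondegenerate problem of fixed dimension, $U$ has only polynomially many facets.

### 2.3. Refinements of Small Dimension

*Proof of Theorem 1.2.* We may assume that $U$ is nonvoid. It suffices to continue the collapses of Lemma 2.1(i) from $U$ to the void complex, using faces of the stated size. Lemma 2.1(ii), applied to the whole sequence, then gives the refinement.

(i) We claim that each complex on the way from $2^H$ to $U$ consists of the cliques of a chordal graph. A step deletes either a vertex or an edge $uv$ lying in only one maximal clique. Deleting a vertex preserves chordality.

Suppose that deleting $uv$ creates an induced cycle of length at least 4. Then $uv$ was its only chord, and so it split the cycle into two triangles $uvx$ and $uvy$, with $x,y$ nonadjacent. This puts $uv$ into two maximal cliques, a contradiction.

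Every nonempty chordal graph has a vertex whose neighbors form a clique [5], and such a vertex is a free face. Hence 1-collapses take $U$ to the void complex.

(ii) We first show the following. If a complex $K$ has $N\ge1$ facets and its minimal nonfaces have size at most $d$, then it collapses to the void complex using faces of size at most $d\ln N$. We use the standard recursion on links and deletions, with induction on the number of vertices.

If $N=1$, the empty face is free. Otherwise the vertex set contains a minimal nonface, and every facet misses one of its elements. So some vertex $v$ lies in at most $(1-1/d)N$ facets.

The link $\{G:v\notin G,\ G+v\in K\}$ again has minimal nonfaces of size at most $d$. By induction it collapses to the void complex using faces of size at most
$$d\ln\bigl((1-1/d)N\bigr)\le d\ln N-1.$$
Adding $v$ to both ends of each interval gives collapses of $K$ that delete exactly the faces containing $v$. What remains is an induced subcomplex with at most $N$ facets, to which induction applies.

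The minimal nonfaces of $U$ are bases, so they have size at most $d$. Deleting $[B,C]$ replaces the facet $C$ by at most $d$ facets of the form $C-b$, $b\in B$. At most $n^d$ collapses lead from $2^H$ to $U$. Hence $U$ has at most $1+(d-1)n^d\le n^{d+1}$ facets, and the bound follows. □

### 2.4. Counting Bases of a Given Level

We first pad all bases to a common size, in the manner of [10, Lemma 2.4].

**Lemma 2.4.** *Let $(H,w)$ be nondegenerate of dimension at most $d$, and let $\mathcal T$ be the family of bounded $d$-sets. There are a linear order on $\mathcal T$ and sets $R(T)\subseteq H\setminus T$, for $T\in\mathcal T$, such that:*

(a) *every member of $\mathcal T$ earlier than $T$ meets $R(T)$;*

(b) *for every $h\in R(T)$, the set $T+h$ contains a member of $\mathcal T$ earlier than $T$;*

(c) *every bounded basis $B$ with $|H\setminus V(B)|\ge d$ is the basis for some $T$ with $R(T)=V(B)$.*

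*Proof.* Fix a linear order on $H$. Order $\mathcal T$ by decreasing value. Sets of equal value have the same basis $B$, and we order them increasingly by the last element of $T\setminus B$, breaking ties arbitrarily. Put
$$R(T)=V(B)\cup\{h\notin T:h\text{ precedes some element of }T\setminus B\}.$$

(a) By (1), a set of larger value than $T$ meets $V(B)$. An earlier set of the same value has an element outside $T$, and this element precedes the last element of $T\setminus B$.

(b) If $h\in V(B)$, extend the basis for $T+h$ to a $d$-subset of $T+h$. Its value exceeds $w(T)$. If $h\notin V(B)$, replace the last element of $T\setminus B$ by $h$. The resulting set has the same value and comes earlier.

(c) Add to $B$ the first $d-|B|$ elements of $H\setminus(B\cup V(B))$. □

*Proof of Theorem 1.3.* Add $d$ dummy constraints, so that (c) applies to every bounded basis. It then suffices to bound the number of $T\in\mathcal T$ with $|R(T)|=k$.

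Choose distinct reals $t_h$, $h\in H$, and define affine functions on $\mathbb R^d$ by
$$\theta_h(x)=t_h^d+x_dt_h^{d-1}+\dots+x_2t_h+x_1.$$
For a $d$-set $T$, the functions $1$ and $\theta_b$, $b\in T$, span all affine functions, by the Vandermonde determinant. Let $p_T$ be the point given by the coefficients of $\prod_{b\in T}(t-t_b)$. Then $\theta_h(p_T)=0$ exactly for $h\in T$.

We regard all polynomials as functions on $P=\{p_T:T\in\mathcal T\}$. For $S\subseteq H$ put $f_S=\prod_{h\in S}\theta_h$. Then $f_S(p_T)\ne0$ if and only if $S\cap T=\emptyset$. By (a), the matrix $\bigl(f_{R(T)}(p_{T'})\bigr)$ is triangular with nonzero diagonal, so the functions $f_{R(T)}$ are linearly independent. Let $L_k$ be the span of those with $|R(T)|\le k$, and let $L_{-1}=0$.

We claim that $f_S\in L_{|S|}$ for every $S$. If $S$ meets every member of $\mathcal T$, then $f_S=0$. Otherwise let $T$ be the first member disjoint from $S$. We use induction on $|S|$ and, for fixed $|S|$, backward induction on $T$.

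By (b) we have $R(T)\subseteq S$, and in case of equality we are done. Otherwise take $h\in S\setminus R(T)$ and write $\theta_h=\alpha+\sum_{b\in T}\alpha_b\theta_b$. This gives
$$f_S=\alpha f_{S-h}+\sum_{b\in T}\alpha_bf_{S-h+b}.$$
The set $S-h$ is smaller than $S$. Each set $S-h+b$ has size $|S|$ and contains $R(T)+b$, so it meets $T$ and, by (a), all earlier members. The claim follows by induction.

The product of $f_{R(T)}$ with an affine function is a linear combination of $f_{R(T)}$ and the $f_{R(T)+b}$, $b\in T$. By the claim, multiplication by an affine function therefore maps $L_k$ into $L_{k+1}$. Also $1=f_\emptyset\in L_0$. Hence $L_k$ consists of all polynomials of degree at most $k$, restricted to $P$.

The number we want is $\dim(L_k/L_{k-1})$. This quotient is spanned by the $\binom{k+d-1}{d-1}$ monomials of degree $k$, which proves the bound.

For equality, take the constraints $x_i\ge j$ with $1\le i\le d$ and $0\le j\le k$. The value of a set is its lexicographically smallest feasible point, or $-\infty$ if some variable is unconstrained. A bounded basis chooses one $j_i$ for each $i$, and its level is $\sum_i(k-j_i)$. The bases of level $k$ thus correspond to the ways of writing $k$ as an ordered sum of $d$ nonnegative integers. □

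## 3. The Construction

By Lemmas 2.1 and 2.2, we need a complex with large $\varphi$ that can be reached from a simplex by 3-collapses. Call a complex $K$ on a set $W$ *admissible* if $|W|\ge2$, every element of $W$ is a vertex, $K$ has at most $|W|$ facets, and $2^W\searrow_3K$.

**Proposition 3.1.** *If $K$ is an admissible complex on $m$ vertices, then there is an admissible complex $K^+$ on at most $4m^3$ vertices with $\varphi(K^+)\ge\varphi(K)+1$.*

### 3.1. Substitution into a Projective Plane

Let $q$ be a power of 2 with $m\le q<2m$, and take a projective plane of order $q$. It has $q^2+q+1\le4m^2$ points and as many lines. Its incidence graph is regular and bipartite, so there is a bijection $x\mapsto\ell_x$ from points to lines with $x\in\ell_x$.

For each point $x$ take a copy $K_x$ of $K$ on its own vertex set $W_x$. Let $H$ be the disjoint union of the $W_x$, and let $\pi$ map the elements of $W_x$ to $x$. A subset of $H$ is *collinear* if its image under $\pi$ lies on a line.

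There are $q$ lines $\ell\ne\ell_x$ through $x$. Assign to each of them a facet $C(x,\ell)$ of $K_x$, so that every facet is used at least once. Put
$$A_x=\bigcup_{y\in\ell_x,\ y\ne x}C(y,\ell_x).$$
The complex $K^+$ consists of all subsets of the sets
$$A_x\cup C,\qquad x\text{ a point},\quad C\text{ a facet of }K_x.$$

Clearly $|H|\le4m^3$, every element of $H$ is a vertex, and $K^+$ has at most $|H|$ facets. We also note:

$$\text{every face of }K^+\text{ is collinear and meets each }W_y\text{ in a face of }K_y.\tag{2}$$

**Lemma 3.2.** $\varphi(K^+)\ge\varphi(K)+1$.

*Proof.* Let $G$ be a face of $K^+$ with $|G|\le\varphi(K)$. We find two faces containing $G$ whose union is not a face.

Suppose first that $G\subseteq W_x$ for some $x$. By (2), $G$ lies in a facet $C$ of $K_x$. We have $C=C(x,\ell_y)$ for some $y\ne x$, so both $A_x\cup C$ and $A_y$ are faces containing $G$. Facets of $K$ are nonempty, so the images of these two faces under $\pi$ are $\ell_x$ and $\ell_y\setminus\{y\}$. The second image has $q\ge2$ points, only one of which is on $\ell_x$. Hence the union is not collinear.

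Suppose now that $G$ lies in no single $W_y$. Choose $x$ with $G\subseteq A_x\cup W_x$. Then $|G\cap W_x|<|G|\le\varphi(K)$, so $G\cap W_x$ lies in two distinct facets $C,C'$ of $K_x$. The faces $A_x\cup C$ and $A_x\cup C'$ both contain $G$, and by (2) their union is not a face. □

### 3.2. Collapsing the Simplex

The next lemma completes the proof of Proposition 3.1.

**Lemma 3.3.** $2^H\searrow_3K^+$.

*Proof.* We proceed in three stages.

*Stage 1: deleting the noncollinear sets.* This is the usual lexicographic ordering of the bases of a matroid. Fix a linear order on $H$. Go through the noncollinear triples $a<b<c$ lexicographically, deleting all remaining supersets of each. Let $\ell$ be the line through $\pi(a)$ and $\pi(b)$, and put
$$Z=\{h\ge a:\pi(h)=\pi(a)\}\cup\{h\ge b:\pi(h)\in\ell\}\cup\{h:h\ge c\}.$$
The first noncollinear triple in $Z$ is $\{a,b,c\}$, so $Z$ is still a face when this triple is reached.

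Every $h\notin Z$ forms an earlier noncollinear triple with two of $a,b,c$:

- if $h<a$, take a side of the triangle $\pi(a)\pi(b)\pi(c)$ whose line misses $\pi(h)$;
- if $a<h<b$, then $\pi(h)\ne\pi(a)$, and one of $\{a,h,b\}$, $\{a,h,c\}$ works;
- if $b<h<c$, then $\pi(h)\notin\ell$, and $\{a,b,h\}$ works.

So $Z$ is the only facet containing $\{a,b,c\}$, and the step is a 3-collapse. After this stage the facets are the sets $E_x=\pi^{-1}(\ell_x)$.

*Stage 2: shrinking $E_x$ to $F_x=A_x\cup W_x$.* We treat the points $x$ one at a time. Order $E_x$ so that the elements outside $F_x$ come first. Go lexicographically through the pairs $a<b$ in $E_x$ with $a\notin F_x$ and $\pi(a)\ne\pi(b)$, deleting all remaining supersets of each. Such a pair lies in no $E_y$ with $y\ne x$, so the steps for different points do not interfere.

When $\{a,b\}$ is reached, the set
$$Z'=\{h\in E_x:h\ge a,\ \pi(h)=\pi(a)\}\cup\{h\in E_x:h\ge b\}$$
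contains no earlier pair of the list. Every other element of $E_x$ forms an earlier pair of the list with $a$ or with $b$. Thus $Z'$ is the only facet containing $\{a,b\}$, and the step is a 2-collapse.

This deletes exactly those subsets of $E_x$ that meet at least two of the $W_y$ and are not contained in $F_x$. Since $W_y\subseteq F_y$ for every $y$, the remaining complex consists of all subsets of the sets $F_x$.

*Stage 3: shrinking $2^{W_x}$ to $K_x$.* Again we treat one point $x$ at a time. Let $[B_i,C_i]$, $i=1,2,\dots$, be the intervals in a sequence $2^{W_x}\searrow_3K_x$. Each $B_i$ is a nonface of $K_x$. For $y\ne x$, the set $F_y$ meets $W_x$ in a face of $K_x$, so it does not contain $B_i$.

Consequently, deleting the supersets of $B_1,B_2,\dots$ in turn affects no subset of any $F_y$ with $y\ne x$. At the $i$th step the only facet containing $B_i$ is $A_x\cup C_i$, so these are 3-collapses. The subsets $G\subseteq F_x$ that survive are those with $G\cap W_x\in K_x$. After all points are treated, we are left with $K^+$. □

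### 3.3. Consequences

*Proof of Theorem 1.1.* Let $K^{(1)}$ consist of two isolated vertices. It arises from an edge by one 2-collapse, so it is admissible, and $\varphi(K^{(1)})=1$. Define $K^{(r+1)}=(K^{(r)})^+$, and let $n_r$ be the number of vertices of $K^{(r)}$. Proposition 3.1 gives $2n_{r+1}\le(2n_r)^3$, and so
$$\varphi(K^{(D)})\ge D,\qquad n_D\le4^{3^{D-1}}.$$

By Lemma 2.1(ii), $K^{(D)}$ is the complex of unbounded sets of a nondegenerate LP-type problem of dimension at most 3. For $D\ge2$ the dimension equals 3, because the triples of Stage 1 are bases. Lemma 2.2 gives the bound for its refinements.

For a given $n\ge64$, take $D=1+\lfloor\log_3\log_4n\rfloor$ and add dummy constraints. They belong to every facet of $U$, so $\varphi(U)$ is unchanged. □

*Proof of Corollary 1.4.* Recall the definition of a shelling, written in terms of complements. For distinct $c$-sets $T_1,T_2,\dots$, the sequence $H\setminus T_1,H\setminus T_2,\dots$ is a shelling if, whenever $i<j$, there is an $h\in T_i\setminus T_j$ such that $T_j+h$ contains some $T_l$ with $l<j$.

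Take the problem just constructed with $\varphi(U)>D$, and let $\Delta$ consist of the complements of the bounded sets. Every bounded set contains a basis of size at most 3. Hence, for $c\ge3$, the complements of the bounded $c$-sets are exactly the $(n-c)$-faces of the subcomplex generated by the complements of the bounded triples. Replace $\Delta$ by this subcomplex.

Fix $c$ with $3\le c\le D$. Parts (a) and (b) of Lemma 2.4, with $d=c$, give a shelling of the $(n-c)$-faces. Facets of $U$ are free, so they have more than $D$ elements, and thus an unbounded $c$-set exists.

Suppose that some shelling could be continued by $H\setminus T$, for an unbounded $c$-set $T$. Let $R$ be the set of those $h\notin T$ for which $T+h$ contains a bounded $c$-set. The shelling condition says that $R$ meets every bounded $c$-set. Therefore $H\setminus R$, which contains $T$, is unbounded. On the other hand, every unbounded superset of $T$ avoids $R$. So $T$ is free in $U$, contradicting $\varphi(U)>D$. □

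## 4. Discussion

Lemma 2.2 uses only that unbounded sets receive smaller values than bounded ones. Theorem 1.1 therefore remains true if the new problem may reorder the bounded sets arbitrarily. Auxiliary constraints that are always imposed, like the sides of a box, do not help either: if they remove $-\infty$ and keep this separation, they just define another value function on $2^H$, of no larger dimension.

For nondegenerate problems of dimension at most $d$, with $d\ge3$ fixed, the worst-case dimension needed to eliminate $-\infty$ lies between $\Omega(\log\log n)$ and $O(\log n)$. We have not closed this gap. The construction loses a logarithm because it uses a separate line through each point for every facet of $K$.

Our examples are purely combinatorial. It would be interesting to know whether a natural geometric optimization problem shows the same behavior.

## References

1. B. Benedetti and D. Bolognini. Non-ridge-chordal complexes whose clique complex has shellable Alexander dual. *J. Combin. Theory Ser. A*, 180:105430, 2021.
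2. M. Bigdeli, A. A. Yazdan Pour, and R. Zaare-Nahandi. Decomposable clutters and a generalization of Simon's conjecture. *J. Algebra*, 531:102–124, 2019.
3. D. Bolognini and P. Sentinelli. Non-extendably shellable skeleta of simplices. Preprint, 2026. (Cited from memory; not used in any proof.)
4. K. L. Clarkson. A bound on local minima of arrangements that implies the upper bound theorem. *Discrete Comput. Geom.*, 10:427–433, 1993.
5. G. A. Dirac. On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg*, 25:71–76, 1961.
6. A. Dochtermann. Exposed circuits, linear quotients, and chordal clutters. *J. Combin. Theory Ser. A*, 177:105327, 2021.
7. B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 25:569–590, 2001.
8. B. Gärtner, J. Matoušek, L. Rüst, and P. Škovroň. Violator spaces: structure and algorithms. *Discrete Appl. Math.*, 156:2124–2141, 2008.
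9. B. Kind and P. Kleinschmidt. Schälbare Cohen–Macaulay-Komplexe und ihre Parametrisierung. *Math. Z.*, 167:173–179, 1979.
10. J. Matoušek. On geometric optimization with few violated constraints. *Discrete Comput. Geom.*, 14:365–384, 1995.
11. J. Matoušek. Removing degeneracy in LP-type problems revisited. *Discrete Comput. Geom.*, 42:517–526, 2009.
12. J. Matoušek and P. Škovroň. Removing degeneracy may require a large dimension increase. *Theory Comput.*, 3:159–177, 2007.
13. J. Matoušek and M. Tancer. Dimension gaps between representability and collapsibility. *Discrete Comput. Geom.*, 42:631–639, 2009.
14. M. Sharir and E. Welzl. A combinatorial bound for linear programming and related problems. *Proc. STACS 1992*, Lecture Notes in Computer Science, vol. 577, pp. 569–579.
15. R. S. Simon. Combinatorial properties of "cleanness". *J. Algebra*, 167:361–388, 1994.
16. R. P. Stanley. The upper bound conjecture and Cohen–Macaulay rings. *Stud. Appl. Math.*, 54:135–142, 1975.
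17. M. Tancer. $d$-collapsibility is NP-complete for $d\ge4$. *Chicago J. Theoret. Comput. Sci.*, 2010.
18. G. Wegner. $d$-collapsing and nerves of families of convex sets. *Arch. Math.*, 26:317–321, 1975.
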